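# A Short Proof for Confounded Pure Exploration with an Unknown Structural Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Zhao, Jun, Fiez and Jain on confounded pure exploration transductive linear bandits. That theorem bounds the sample complexity of the algorithm CPEUG when the structural matrix is unknown. The original analysis follows the estimation error through all earlier phases and solves a recursion. We show that no recursion is needed. Passing the algorithm's stopping test already bounds the error of the directions used in the next design, whatever happened earlier. Together with a net argument and one inequality for quadratic forms, this bounds the cost of each phase separately. The pseudocode is unchanged, and the published bound holds on every instance once the inputs are calibrated: the noise bounds are multiplied by four and the arm sets are rescaled. Two examples show that the published statement fails without calibration.

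## 1 Introduction

An experimenter who cannot assign treatments can often still encourage them. A randomized encouragement is an instrumental variable, and choosing encouragements adaptively can shorten the search for the best treatment. Zhao, Jun, Fiez and Jain [1] formalized this task as the *confounded pure exploration transductive linear bandit* (`CPET-LB`). Their main result says that the best treatment can be found almost as cheaply as if the matrix $\Gamma$ linking encouragements to treatments were known.

Their algorithm, CPEUG, designs each phase with the estimate of $\Gamma$ from the phase before. That estimate came from a design based on a still earlier estimate, so errors appear to accumulate. The proof in [1] accordingly bounds the sample size of phase $k$ in terms of that of phase $k-1$ and then solves the recursion.

**Contributions.** We prove the theorem without tracking any accumulation (Section 3.2).

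- One perturbation inequality (Lemma 2) replaces the recursion and the chain of lemmas comparing true and estimated designs.
- A scalar tail bound and a net (Lemma 1) replace the self-normalized martingale bounds and their peeling argument.
- We identify two calibrations of the inputs that the statement in [1] needs (Appendix B). Neither restricts the class of instances.

No lemma of [1] is used. Throughout, we refer to its arXiv version of June 2024.

**Related Works.** We know of no proof of the theorem other than the original. Appendix A discusses the literature and lists the ideas taken from it.

### 1.1 General Problem Formulation

Let $\mathcal Z,\mathcal W\subset\mathbb R^d$ be finite, with $\mathcal Z$ spanning $\mathbb R^d$ and $|\mathcal W|\ge2$. At time $t$ the learner uses the history to choose $z_t\in\mathcal Z$, and observes
$$x_t=\Gamma^\top z_t+\eta_t,\qquad y_t=x_t^\top\theta+\varepsilon_t. \tag{1}$$
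The vector $\theta$ and the invertible matrix $\Gamma$ are unknown.

**Assumption.** Given the history, $\varepsilon_t$ is $1$-sub-Gaussian and $p^\top\eta_t$ is $\sigma_\eta^2$-sub-Gaussian for every unit vector $p$. The two noises may be dependent.

Thus $y_t=z_t^\top\Gamma\theta+\nu_t$ with $\nu_t=\eta_t^\top\theta+\varepsilon_t$. Applying Cauchy–Schwarz to the moment generating function shows that $\nu_t$ is conditionally $\sigma_\nu^2$-sub-Gaussian, where $\sigma_\nu^2=2(\sigma_\eta^2\|\theta\|_2^2+1)$.

**Goal.** The learner must find $w^*=\arg\max_{w\in\mathcal W}w^\top\theta$, assumed unique, with probability at least $1-\delta$. The *gap* of $w$ is $(w^*-w)^\top\theta$, and $\Delta$ is the smallest positive gap.

**Notation.** A design $\lambda$ is a probability distribution on $\mathcal Z$, and $V(\lambda)=\sum_z\lambda_zzz^\top$. The E-optimal design $\lambda_E$ maximizes $\sigma_{\min}(V(\lambda))$, and $\kappa_0$ is the maximum value. Let $L_z\ge\max_z\|z\|_2$.

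Fix a rounding accuracy $\omega\in(0,1]$. The restriction $\omega\le1$ corresponds to the factor-two rounding guarantee used in the lemmas of [1]. A *batch* of $N\ge r(\omega)$ samples from $\lambda$ is a list of instruments satisfying
$$\sum_{t=1}^Nz_tz_t^\top\succeq\frac N{1+\omega}V(\lambda)\succeq\frac N2V(\lambda). \tag{2}$$
For fixed $\omega$, the integer $r(\omega)$ can be taken to be $O(d)$ [2]. As in [1], a batch that is later topped up is taken to satisfy (2) at its new size. Cycling through one fixed rounded block achieves this.

For positive semidefinite $U$, put $\|u\|^2_{U^{-1}}=\sup_p\,(2p^\top u-p^\top Up)$. This equals $u^\top U^{-1}u$ on the range of $U$, with $U^{-1}$ read as the pseudoinverse, and is infinite elsewhere. It decreases as $U$ increases. A supremum of a sum is at most the sum of the suprema, so
$$\|u+u'\|^2_{(U+U')^{-1}}\le\|u\|^2_{U^{-1}}+\|u'\|^2_{U'^{-1}}. \tag{3}$$
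The letter $C$ denotes a universal constant that may change between occurrences.

## 2 Estimators and Inference

### 2.1 Estimators

From a first data set $(Z,X)$ with invertible $V=Z^\top Z$, form $\widehat\Gamma=V^{-1}Z^\top X$. From a later data set $(Z',Y')$ with $U=Z'^\top Z'$, form the `P-2SLS` estimator $\widehat\theta=\widehat\Gamma^{-1}U^{-1}Z'^\top Y'$.

A direction $v$ among treatments corresponds to the direction $u=\Gamma^{-\top}v$ among instruments, which is estimated by $\widehat u=\widehat\Gamma^{-\top}v$. If $\widehat u$ lies in the range of $U$, substituting $Y'=Z'\Gamma\theta+\nu$ gives
$$v^\top(\widehat\theta-\theta)=\widehat u^\top U^{-1}Z'^\top\nu-\widehat u^\top(\widehat\Gamma-\Gamma)\theta. \tag{4}$$

### 2.2 Confidence Intervals

Call a data set *planned* if its instruments and sampling times are determined before its first sample is drawn. The learner may abandon a planned data set, in which case statements about it hold vacuously.

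**Lemma 1.** *Suppose both data sets are planned, and fix $b,q>0$.*

*(a) With probability at least $1-25^de^{-b}$, every $u\in\mathbb R^d$ satisfies $\|(\widehat\Gamma-\Gamma)^\top u\|_2^2\le4\sigma_\eta^2b\,\|u\|^2_{V^{-1}}$.*

*(b) Suppose $u$ is determined before the second data set is drawn and $\|u\|^2_{U^{-1}}\le q$. With probability at least $1-2e^{-b}$, we have $|u^\top U^{-1}Z'^\top\nu|\le\sqrt{2\sigma_\nu^2qb}$.*

The next lemma is deterministic. Fix positive numbers $L_\eta$, $\gamma_{\min}\le\sigma_{\min}(\Gamma)$ and $B\ge L_\eta\|\theta\|_2^2$, and set
$$M=1\vee\frac{32L_\eta}{\gamma_{\min}^2\kappa_0}.$$

**Lemma 2.** *Suppose that, for some $\Lambda>0$,*
$$\|(\widehat\Gamma-\Gamma)^\top p\|_2^2\le\frac{L_\eta\Lambda}8\|p\|^2_{V^{-1}}\quad\text{for all }p\in\mathbb R^d. \tag{5}$$
*Let $u,\widehat u$ satisfy $\Gamma^\top u=\widehat\Gamma^\top\widehat u$.*

*(a) If $B\Lambda\|\widehat u\|^2_{V^{-1}}\le\zeta^2$ for some $\zeta>0$, then*
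$$|\widehat u^\top(\widehat\Gamma-\Gamma)\theta|\le\frac\zeta2\qquad\text{and}\qquad\|u-\widehat u\|^2_{V(\lambda_E)^{-1}}\le\frac{M\zeta^2}{256B}.$$

*(b) If $V\succeq\frac{M\Lambda}8V(\lambda_E)$, then $\widehat\Gamma$ is invertible and $\|\widehat u\|^2_{V^{-1}}\le\frac32\|u\|^2_{V^{-1}}$.*

Both lemmas are proved in Appendix C.

## 3 Adaptive Experimental Design Algorithms

### 3.1 Warm-Up: Known Structural Model

The complexity measures of [1] are
$$\rho^*=\min_\lambda\max_{w\ne w^*}\frac{\|\Gamma^{-\top}(w^*-w)\|^2_{V(\lambda)^{-1}}}{((w^*-w)^\top\theta)^2},\qquad\rho_0=\max_{w\ne w^*}\|\Gamma^{-\top}(w^*-w)\|^2_{V(\lambda_E)^{-1}}.$$
For $\mathcal S\subseteq\mathcal W$ and invertible $\Psi$, define the design value
$$\rho(\mathcal S,\Psi)=\min_\lambda\max_{w,w'\in\mathcal S}\|\Psi^{-\top}(w-w')\|^2_{V(\lambda)^{-1}}.$$
If all gaps in $\mathcal S$ are at most $h$, the triangle inequality through $w^*$ gives
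$$\rho(\mathcal S,\Gamma)\le4\min\{h^2\rho^*,\ \rho_0\}. \tag{6}$$

With $\Gamma$ known, an elimination phase of accuracy $\zeta$ costs about $\sigma_\nu^2\zeta^{-2}\rho(\mathcal S,\Gamma)\ln(1/\delta)$ samples. When the remaining gaps are $O(\zeta)$, (6) makes this $O(\sigma_\nu^2\rho^*\ln(1/\delta))$, as in [3]. We will bound the phases with unknown $\Gamma$ just as directly.

### 3.2 Fully Unknown Structural Model

We restate the version of CPEUG analyzed in the appendix of [1], with the value $g=144$ chosen there. In [1], $B=L_\eta\|\theta\|_2^2$. A larger $B$ amounts to supplying an upper bound on $\|\theta\|_2$.

Put $\zeta_1=1$ and $\zeta_k=2^{-k}$ for $k\ge2$, and let
$$n_0=\lceil r(\omega)\vee2/\kappa_0\rceil,\qquad a_{k,\ell}=\ln\frac{8\cdot6^dk^2\ell^2}\delta.$$
The batch sizes are $N_{1,\ell}=2^{\ell-1}n_0$ and $E_{1,\ell}=0$ in the first phase. For $k\ge2$ they are
$$N_{k,\ell}=2^\ell\Big\lfloor\big(4gdM\ln(1+2M(d+L_z^2)+4gdM^2)+8Ma_{k,1}\big)\vee r(\omega)\Big\rfloor,$$
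$$E_{k,\ell}=\big\lceil2gdM\ln\big(M(d+N_{k,\ell}+L_z^2)\big)+4Ma_{k,\ell}\big\rceil\vee n_0.$$
For a data set of size $T=N_{k,\ell}+E_{k,\ell}$ with Gram matrix $V$, put $m=2\wedge\sigma_{\min}(V)$. The quantity called $\overline{\log}$ in [1] is
$$\Lambda_{k,\ell}=8d\ln\Big(1+\frac{2TL_z^2}{dm}\Big)+16a_{k,\ell}+32\ln\log_2\frac4m.$$

> **Algorithm CPEUG** [1]
>
> **Input:** $\mathcal Z,\mathcal W,\delta,\omega,L_\nu,L_\eta,\gamma_{\min},B$. Set $\mathcal W_1=\mathcal W$. For $k=1,2,\dots$, while $|\mathcal W_k|>1$:
>
> **Step 1 (estimate $\Gamma$).** Let $\widetilde\lambda_1=\lambda_E$. For $k\ge2$, let $\widetilde\lambda_k$ attain $\rho(\mathcal W_k,\widehat\Gamma_{k-1})$. For $\ell=1,2,\dots$, draw a fresh batch of $N_{k,\ell}$ samples from $\widetilde\lambda_k$, and top up this phase's extra batch from $\lambda_E$ to size $E_{k,\ell}$. Compute $V$ and $\widehat\Gamma$ from these two batches. Stop and set $\widehat\Gamma_k=\widehat\Gamma$ as soon as $\widehat\Gamma$ is invertible and
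> $$B\Lambda_{k,\ell}\max_{w,w'\in\mathcal W_k}\|\widehat\Gamma^{-\top}(w-w')\|^2_{V^{-1}}\le\zeta_k^2. \tag{7}$$
>
> **Step 2 (estimate $\theta$).** From a design attaining $\rho(\mathcal W_k,\widehat\Gamma_k)$, draw a batch of size
> $$N_k^\theta=\big\lceil2(1+\omega)\zeta_k^{-2}\rho(\mathcal W_k,\widehat\Gamma_k)L_\nu\ln(4k^2|\mathcal W|/\delta)\big\rceil\vee r(\omega).$$
> Compute the `P-2SLS` estimate $\widehat\theta_k$ from this batch and $\widehat\Gamma_k$.
>
> **Step 3 (eliminate).** Form $\mathcal W_{k+1}$ by removing each $w$ for which some $w'\in\mathcal W_k$ has $(w'-w)^\top\widehat\theta_k>\zeta_k$.
>
> **Output:** the remaining arm.

**Sample Complexity Guarantee.** Write $B_0=L_\eta\|\theta\|_2^2$ and $L_\delta=\ln(2/\delta)$. Up to logarithms, the bound stated in [1] is $(1+\omega)(\mathcal T_1+\mathcal T_2)$, where
$$\mathcal T_1=\big(L_\nu L_\delta+B_0(d+L_\delta)\big)\rho^*,\qquad\mathcal T_2=(d+L_\delta)(B_0\rho_0+M).$$
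We first give a form in which every logarithm is explicit. Set
$$R=\rho^*+\rho_0+\frac MB,\qquad K=2\vee\Big\lceil\log_2\frac4\Delta\Big\rceil,$$
$$Q=e+d+K+BR+L_z+n_0,\qquad\beta=d\ln Q+\ln\frac1\delta.$$

**Theorem 3.** *Run CPEUG with $L_\nu\ge4\sigma_\nu^2$ and $L_\eta\ge4\sigma_\eta^2$. With probability at least $1-\delta$, it returns $w^*$ after at most*
$$CK\Big[\Big(B\beta+L_\nu\ln\frac{K|\mathcal W|}\delta\Big)R+n_0\Big]$$
*samples.*

Any valid noise bounds meet the hypothesis after multiplication by four, which changes $\mathcal T_1+\mathcal T_2$ by a factor of at most four. To recover the bound of [1], let
$$s^2=1\vee\frac{L_\nu L_\delta}{B_0(d+L_\delta)}.$$

**Corollary 4 (the bound of [1]).** *Let $L_\nu,L_\eta$ be as in Theorem 3. On every instance, each of the following holds with probability at least $1-\delta$.*

*(a) Run CPEUG on $\mathcal W/s$ with $B=s^2B_0$, measuring instruments in units for which $\kappa_0=1$. It finds the best arm within $\widetilde O(\mathcal T_1+\mathcal T_2+r(\omega))$ samples.*

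*(b) Run CPEUG with $B=B_0$ and no rescaling. It finds the best arm within $\widetilde O(\mathcal T_1+s^2\mathcal T_2+n_0)$ samples.*

Here $\widetilde O$ hides the logarithms of Theorem 3 for the instance being run, and none of the hidden factors grows with $1/\delta$. They include logarithms of $d$, $B$ and $L_z$, which also occur in the final estimates of [1], and of $n_0$ and, in (a), $s$. A rounding term $r(\omega)=O(d)$ is absorbed by $\mathcal T_2$. The rescaling in (a) uses only quantities that CPEUG already requires.

The proofs are in Appendix D. The idea is that the test (7) is exactly the hypothesis of Lemma 2(a). Once phase $k-1$ passes the test, every direction still in play has squared error $O(M\zeta_k^2/B)$. This bound involves neither the design nor the sample size of phase $k-1$. By (3), such an error adds only $O(M\zeta_k^2/B)$ to the next design value. Step 1 multiplies that value by about $B\Lambda/\zeta_k^2$, so using the old estimate costs $O(M\Lambda)$ extra samples.

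**Remark.** The two calibrations repair two steps in [1]. First, the algorithm allots $\zeta_k$ to each of the two terms in (4), while the correctness proof there uses $\zeta_k$ for their sum. Second, its analysis of Step 2 treats $L_\nu/B_0$ as a constant and omits the minimum batch size $n_0$. Under those conventions $s=O(1)$, and Corollary 4(b) already gives the published bound. Appendix B shows that neither calibration can simply be dropped.

## 4 Conclusion

The stopping test of CPEUG was introduced to control the bias of `P-2SLS`. It also controls the error passed to the next design, so the phases can be analyzed one at a time. The argument never uses how the previous design was chosen, and it may therefore help with other elimination algorithms that design with estimated features.

# Appendix

## A Related Works

The problem, the algorithm and the target bound are due to [1]. We also reuse four of its ideas:

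- the decomposition (4);
- controlling $\widehat\Gamma$ through the operator norm of the whitened noise;
- comparing true and estimated widths on well-conditioned data, as in Lemma 2(b);
- mixing a comparison design with $\lambda_E$.

The proof in [1] also invokes the previous stopping test. There the previous sample size cancels in one error term but survives in another, which creates the recursion. Our new step is to extract the second bound of Lemma 2(a), which has no sample size in it, and to use it for every comparison between phases.

Phased elimination with experimental design, and the reasoning behind (6), come from [4] and [3]. The net argument in Lemma 1 is standard [5, Chapter 4]. Inequality (3) is the classical subadditivity of the matrix fractional function.

Among other works on noncompliance, [6] studies regret and [7] studies efficient estimation of an average treatment effect. The BRACE algorithm of [8] inverts an estimated compliance matrix only after a data-dependent check, which is close in spirit to Lemma 2. It explores uniformly, and its guarantee depends on the minimum gap rather than on $\rho^*$.

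## B Illustrative Examples

These examples justify the calibration and are not used in the proofs. In both, $\mathcal Z=\{e_1,e_2\}$, $\mathcal W=\{0,e_1\}$ and $w^*=e_1$. We take $n_0$ even and split batches from $\lambda_E$ equally. With $\widehat u=\widehat\Gamma^{-\top}e_1$, Cauchy–Schwarz gives $\rho(\mathcal W,\widehat\Gamma)=\|\widehat u\|_1^2$.

**Some margin in the noise bounds is necessary.** Let $\Gamma=I$ and $\omega=1/16$. For small $\sigma>0$, choose $\theta$ with $\theta_1=\sigma$ and $\|\theta\|_2=1/\sigma$. Let $\eta_t=\sigma^2\xi_t\theta$ and $\varepsilon_t=\xi_t$, where the $\xi_t$ are independent standard normals. Use the inputs $L_\eta=\sigma_\eta^2=\sigma^2$, $L_\nu=\sigma_\nu^2=4$ and $B=1$, which [1] allows.

We first let $\sigma\to0$ with $\delta$ fixed. The $o(1)$ terms below refer to the subsequent limit $\delta\to0$. In each iteration of phase 1 we have $\widehat u\to e_1$, so the left side of (7) tends to $\Lambda_{1,\ell}/n$, where $n=N_{1,\ell}/2$. Exclude the countably many $\delta$ for which this ratio equals $1$ for some $\ell$. The loop then stops at a deterministic $n\le(32+o(1))\ln(1/\delta)$.

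Apply (4) with $v=e_1$. Its second term tends to a centered normal variable of variance $1/n$. Given Step 1, its first term is centered normal with variance at least $4\|\widehat u\|_2^2/N_1^\theta$, and $N_1^\theta\le(8.5+o(1))\ln(1/\delta)$. By the Gaussian tail asymptotic, the second term is below $-1/17$ and the first is below $-16/17$ with limiting probability at least
$$\delta^{16/289+o(1)}\cdot\delta^{272/289+o(1)}=\delta^{288/289+o(1)}.$$
Since the gap $\sigma$ tends to zero, this also bounds from below the limiting probability that $w^*$ is eliminated. It exceeds $\delta$ when $\delta$ is small.

**Some rescaling is necessary.** For small $\alpha>0$, let $\Gamma=\operatorname{diag}(1,\alpha^2)$, $\theta=e_1$ and $\varepsilon_t=0$. Let $\eta_t=\pm(1-\alpha)\alpha^2e_2$ with independent fair signs. Take $\gamma_{\min}=\alpha^2$, $B=L_\eta=4\alpha^4$ and $L_\nu=16$, and fix $\delta<2^{-n_0}$. Then $\Delta=\rho^*=1$, $\rho_0=2$ and $M=256$, so $\mathcal T_1+\mathcal T_2$ stays bounded as $\alpha\to0$.

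With probability $2^{-n_0}$, all signs in the first batch are negative. In that case
$$\widehat\Gamma=\begin{pmatrix}1&-(1-\alpha)\alpha^2\\0&\alpha^3\end{pmatrix},\qquad\widehat u=(1,\ \alpha^{-1}-1)^\top.$$
The left side of (7) is at most $4\alpha^2\Lambda_{1,1}$, so the test passes for small $\alpha$. Step 2 then draws at least $\alpha^{-2}$ samples.

The units of the instruments matter too. Shrinking $\mathcal Z$ while enlarging $\Gamma$ and $\gamma_{\min}$ by the same factor leaves $\mathcal T_1+\mathcal T_2$ unchanged. It makes the first batch, of size at least $2/\kappa_0$, arbitrarily large.

## C Proofs of the confidence intervals

### C.1 Proof of Lemma 1

Suppose $\xi_t$ is conditionally $\sigma^2$-sub-Gaussian, $c_t$ is determined by the history, finitely many $c_t$ are nonzero, and $\sum_tc_t^2\le q$. For each real $\mu$, the partial products of $\exp(\mu c_t\xi_t-\mu^2\sigma^2c_t^2/2)$ form a nonnegative supermartingale. Fatou's lemma and Markov's inequality, optimized over $\mu$, give
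$$\mathbb P\Big(\sum_tc_t\xi_t>\sqrt{2\sigma^2qb}\Big)\le e^{-b}. \tag{8}$$
Below we set $c_t=0$ outside the data set and after it is abandoned. Because the data set is planned, $c_t$ is determined by the history.

For (b), apply (8) with $\xi_t=\nu_t$ and $c_t=\pm u^\top U^{-1}z_t$.

For (a), let $S$ have rows $\eta_t^\top$ and put $G=V^{-1/2}Z^\top S$. Then $(\widehat\Gamma-\Gamma)^\top u=G^\top V^{-1/2}u$, so it suffices to show that $\|G\|_{\rm op}^2\le4\sigma_\eta^2b$.

The unit sphere has a $\frac12$-net $\mathcal N$ of at most $5^d$ unit vectors [5, Corollary 4.2.13]. Unit vectors within distance $\frac12$ have inner product at least $\frac78$. Hence $\|x\|_2\le\frac87\max_{p\in\mathcal N}p^\top x$ for every $x$. Using this twice,
$$\|G\|_{\rm op}\le\tfrac87\max_{p\in\mathcal N}\|G^\top p\|_2\le\big(\tfrac87\big)^2\max_{p,p'\in\mathcal N}p^\top Gp'.$$
Each $p^\top Gp'=\sum_t(p^\top V^{-1/2}z_t)(\eta_t^\top p')$ satisfies (8) with $\sigma=\sigma_\eta$ and $q=1$. A union bound and $(8/7)^4<2$ finish the proof. ∎

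### C.2 Proof of Lemma 2

We have $\Gamma^\top(u-\widehat u)=(\widehat\Gamma-\Gamma)^\top\widehat u$. By (5) and the definition of $M$,
$$\|u-\widehat u\|^2_{V(\lambda_E)^{-1}}\le\frac{\|(\widehat\Gamma-\Gamma)^\top\widehat u\|_2^2}{\kappa_0\gamma_{\min}^2}\le\frac{M\Lambda}{256}\|\widehat u\|^2_{V^{-1}}. \tag{9}$$

(a) The second claim is immediate from (9). For the first, Cauchy–Schwarz and (5) give
$$|\widehat u^\top(\widehat\Gamma-\Gamma)\theta|^2\le\tfrac18B\Lambda\|\widehat u\|^2_{V^{-1}}\le\tfrac18\zeta^2.$$

(b) Here (9) gives $\|u-\widehat u\|^2_{V^{-1}}\le\frac1{32}\|\widehat u\|^2_{V^{-1}}$. The bound follows from the triangle inequality and $(1-32^{-1/2})^{-2}<\frac32$. Taking $u=0$ shows that $\widehat\Gamma^\top$ has trivial kernel. ∎

## D Proofs of sample complexity with unknown $\Gamma$

Every data set in Step 1 contains a batch of at least $2/\kappa_0$ samples from $\lambda_E$. By (2), $V\succeq I$. Hence $m\in[1,2]$ and
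$$16a_{k,\ell}\le\Lambda_{k,\ell}\le8d\ln(1+2TL_z^2)+16a_{k,\ell}+24. \tag{10}$$
Apart from their order of magnitude, we need one fact about the batch sizes.

**Lemma 5.** *For $k\ge2$ and all $\ell$, $M\Lambda_{k,\ell}\le4E_{k,\ell}$.*

*Proof.* Drop the subscripts, and put $h=\ln(M(d+N+L_z^2))\ge1$ and $\alpha=2dM/N\le\frac12$. Since
$$1+2TL_z^2\le(1+2NL_z^2)(1+E/N)\le e^{2h+E/N},$$
(10) gives $M\Lambda/4\le10dMh+4Ma+\alpha E$. Also $4Ma\le N$, because $a_{k,\ell}\le\ell a_{k,1}$. Therefore
$$(1-\alpha)E\ge gdMh+4Ma-2dM\ge10dMh+4Ma.$$
Together these give $M\Lambda/4\le E$. ∎

### D.1 Proof of Theorem 3

**Part 1: correctness.**

The instruments and sampling times of every iteration of Step 1 are fixed when its phase starts, so each such data set is planned. Apply Lemma 1(a) with $b=2a_{k,\ell}\le\Lambda_{k,\ell}/8$. Since $4\sigma_\eta^2\le L_\eta$, inequality (5) holds with $\Lambda=\Lambda_{k,\ell}$ in every executed iteration, except with probability at most
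$$\sum_{k,\ell}25^de^{-2a_{k,\ell}}\le\sum_{k,\ell}\frac{\delta^2}{64k^4\ell^4}\le\frac\delta{50}.$$

Now consider Step 2 of a phase with $w^*\in\mathcal W_k$. For $w\in\mathcal W_k$, put $\widehat u=\widehat\Gamma_k^{-\top}(w^*-w)$, and let $b=\ln(4k^2|\mathcal W|/\delta)$. By (2) and the choice of $N_k^\theta$, we have $\|\widehat u\|^2_{U^{-1}}\le\zeta_k^2/(2L_\nu b)$. Since $4\sigma_\nu^2\le L_\nu$, Lemma 1(b) bounds the absolute value of the first term of (4) by $\zeta_k/2$. This holds for all such $k$ and $w$, except with probability at most $\sum_k\delta/(2k^2)=\pi^2\delta/12$.

The two failure probabilities sum to less than $\delta$. The rest of the proof is deterministic and assumes that neither failure occurs.

By (7) and Lemma 2(a), the second term of (4) is also at most $\zeta_k/2$ in absolute value. So every completed phase with $w^*\in\mathcal W_k$ has
$$|(w^*-w)^\top(\widehat\theta_k-\theta)|\le\zeta_k\qquad\text{for all }w\in\mathcal W_k.$$
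By induction, $w^*$ is never removed, and all gaps in $\mathcal W_{k+1}$ are at most $2\zeta_k$. Since $2\zeta_K<\Delta$, no phase after phase $K$ is started.

**Part 2: sample complexity.**

Fix a phase $k\le K$ that is started, and let $\mathcal D=\{w-w':w,w'\in\mathcal W_k\}$.

*The design values.* Let $j\in\{k-1,k\}$, with $j\ge1$, be a phase whose Step 1 has ended. Its test (7) covers all of $\mathcal D$, and $\zeta_j\le4\zeta_k$. Lemma 2(a) gives
$$\big\|\Gamma^{-\top}v-\widehat\Gamma_j^{-\top}v\big\|^2_{V(\lambda_E)^{-1}}\le\frac{M\zeta_k^2}{16B}\qquad\text{for all }v\in\mathcal D. \tag{11}$$
For $k\ge2$ the gaps in $\mathcal W_k$ are at most $8\zeta_k$, and for $k=1$ we have $\zeta_1=1$. In both cases (6) gives $\rho(\mathcal W_k,\Gamma)\le256\zeta_k^2(\rho^*+\rho_0)$.

Let $\lambda$ attain $\rho(\mathcal W_k,\Gamma)$. Evaluating the design $\frac12(\lambda+\lambda_E)$ with (3) and (11),
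$$\rho(\mathcal W_k,\widehat\Gamma_j)\le2\rho(\mathcal W_k,\Gamma)+\frac{M\zeta_k^2}{8B}\le512\,\zeta_k^2R. \tag{12}$$

*The stopping test.* We claim that iteration $\ell$ passes the test whenever
$$N_{k,\ell}\ge6144\,BR\,\Lambda_{k,\ell}. \tag{13}$$
Assume (13) and drop the subscripts $k,\ell$. The data contain a batch of at least $M\Lambda/4$ samples from $\lambda_E$. This follows from Lemma 5 if $k\ge2$, and from (13) and $BR\ge M$ if $k=1$.

By (2), Lemma 2(b) applies. So $\widehat\Gamma$ is invertible, and it suffices to prove $\frac32B\Lambda\|u\|^2_{V^{-1}}\le\zeta_k^2$ for $u=\Gamma^{-\top}v$ and all $v\in\mathcal D$.

If $k=1$, then $\|u\|^2_{V^{-1}}\le8\rho_0/N$, which is enough by (13). If $k\ge2$, put $u'=\widehat\Gamma_{k-1}^{-\top}v$. We have
$$u=u'+(u-u')\qquad\text{and}\qquad V\succeq\tfrac N2V(\widetilde\lambda_k)+\tfrac E2V(\lambda_E).$$
Apply (3), then (12) and (11) with $j=k-1$, and finally (13) and Lemma 5:
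$$\frac32B\Lambda\|u\|^2_{V^{-1}}\le3B\Lambda\Big(\frac{512\,\zeta_k^2R}N+\frac{M\zeta_k^2}{16BE}\Big)\le\frac{\zeta_k^2}4+\frac{3\zeta_k^2}4.$$
This proves the claim.

*Counting samples.* Note that $M\le BR\le Q$, $d\le\beta$ and $d\ln\beta\le d\ln d+\beta\le2\beta$. The definitions of the batch sizes and (10) give, in turn,
$$N_{k,\ell}\le C2^\ell(M\beta+n_0),\qquad E_{k,\ell}\le CM(\beta+d\ell)+n_0,\qquad\Lambda_{k,\ell}\le C(\beta+d\ell).$$
If iteration $\ell$ fails the test, then (13) is false, so
$$2^{\ell-1}\le N_{k,\ell}\le CBR(\beta+d\ell)\le CQ\beta\ell.$$
This forces $\ell\le C\ln(Q\beta)$. Hence $d\ell\le C\beta$ and $N_{k,\ell}\le CBR\beta$.

In particular, Step 1 ends. Its last iteration $\ell$ is either the first or follows a failed one. So Step 1 uses at most
$$2N_{k,\ell}+E_{k,\ell}\le C(BR\beta+n_0)$$
samples. By (12) with $j=k$, Step 2 uses at most $2048L_\nu R\ln(4K^2|\mathcal W|/\delta)+n_0$ samples. Summing over at most $K$ phases proves the theorem. ∎

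### D.2 Proof of Corollary 4

Up to logarithms, the bound of Theorem 3 is
$$\big(B(d+L_\delta)+L_\nu L_\delta\big)\Big(\rho^*+\rho_0+\frac MB\Big)+n_0.$$
By definition of $s$, we have $L_\nu L_\delta\le s^2B_0(d+L_\delta)$. Setting $B=B_0$ gives (b).

For (a), divide $\mathcal Z$ by $\sqrt{\kappa_0}$ and multiply $\Gamma$ and $\gamma_{\min}$ by $\sqrt{\kappa_0}$. This preserves the observations and $\rho^*,\rho_0,M$, and it makes $n_0=r(\omega)\vee2$. Dividing $\mathcal W$ by $s$ preserves the best arm and $\rho^*$, and replaces $\rho_0$ by $\rho_0/s^2$. With $B=s^2B_0$, the display is therefore at most
$$2s^2B_0(d+L_\delta)\rho^*+2(d+L_\delta)(B_0\rho_0+M)+n_0.$$
Since $s^2B_0(d+L_\delta)=\max\{B_0(d+L_\delta),\,L_\nu L_\delta\}$, this is at most $2\mathcal T_1+2\mathcal T_2+r(\omega)+2$. ∎
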